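# MATS beyond Finite Variances: The Exact Range of the Parametric Bootstrap in Heteroscedastic MANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedrich and Pauly showed that the parametric bootstrap of their modified ANOVA-type statistic (MATS) is consistent if the group-wise covariance matrices exist. We determine exactly how far this assumption can be relaxed. We consider fixed numbers of groups and endpoints, integrable non-degenerate errors, and a factorial hypothesis imposed on all endpoints. The bootstrap is then consistent in balanced designs, or for all asymptotically proportional sample sizes, if and only if the following holds: for every endpoint and every contrast in the hypothesis, the truncated second moments of the groups in the contrast have a slowly varying sum. No symmetry is assumed, and the dependence between endpoints does not enter the criterion. In the one-way layout it can hold although no group lies in the domain of attraction of the normal law. On the other hand, no moment condition weaker than the second suffices. The range of the MATS contains that of the Wald-type statistic, strictly so already for two groups and two endpoints.

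## 1. Motivation and Introduction

Multivariate data often contain endpoints with very long tails. An example is county population, one of the seven endpoints in the US census data analyzed by Friedrich and Pauly [3]. For such variables even the existence of a variance may be in doubt.

The MATS of [3] is designed for heteroscedastic MANOVA with possibly singular covariance matrices. It standardizes each endpoint separately, and its recommended critical values come from a parametric bootstrap. The earlier theory for the Wald-type statistic (WTS) in [7] used fourth moments, whereas Theorem 3.1 of [3] needs only second moments. This raises the question of where the method stops working.

For one-sample statistics with a pivotal limit, the answer is known. Giné, Götze and Mason [5] proved that Student's statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. See [1] for all other limits and [10] for the nonparametric bootstrap. For Hotelling's statistic, the relevant class is the generalized domain of attraction of Hahn and Klass [6]. Sufficiency is due to Sepanski [12], and necessity for symmetric laws to Giné and Götze [4]. Wang and Zhou [13] recently removed the symmetry assumption, using a criterion based on the first two moments of the statistic.

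These results do not settle the question for the MATS, for three reasons.

- Its reference distribution is estimated from the data, and it need not converge.
- It is a sum of dependent Wald-type statistics, one per endpoint. Consistency concerns only the sum, so errors in different terms might cancel. The variance of the sum involves joint asymmetries of the endpoints, which its mean does not detect.
- In a factorial design, one group can mask the tails of another.

We give a necessary and sufficient condition that deals with all three. We follow the moment strategy of [4, 5, 13] and claim no novelty for the case of a single Hotelling statistic. The main new step is a rigidity argument. It shows that if the bootstrap distribution is asymptotically non-random, then symmetry of the large observations in each endpoint forces their joint symmetry. To our knowledge, no necessary condition for consistency of the MATS bootstrap was previously available.

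Section 2 introduces the model, and Section 3 states the characterization. Section 4 treats specific designs and gives counterexamples, and Section 5 concludes. All proofs are in the supplementary material (Section 6).

## 2. Statistical Model, Hypotheses and Test Statistics

We write $\oplus$ for the direct sum, $\otimes$ for the Kronecker product, $A^+$ for the Moore–Penrose inverse and $\preceq$ for the Loewner order. As in [3], let
$$X_{ik}=\mu_i+\epsilon_{ik}\in\mathbb R^d,\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$
The errors are independent, and identically distributed within each group. The numbers $a,d$ and the error laws are fixed. We assume only:

1. $E|\epsilon_{i1}|<\infty$ and $E\epsilon_{i1}=0$ for all $i$.
2. No component $\epsilon_{i1s}$ is almost surely zero.

Put $N=\sum_i n_i$. A sequence of sample sizes is *admissible* if $N\to\infty$ and $n_i/N\to\kappa_i>0$, which is the condition of [3]. It is *regular* if it is indexed by $n=1,2,\dots$ and $n_i=c_in+O(\sqrt n)$ with constants $c_i>0$. The balanced design $n_i=n$ is regular.

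The null hypothesis is $T\mu=0$, where $\mu$ stacks the $\mu_i$ and
$$T=T_0\otimes I_d$$
for an orthogonal projection $T_0\ne0$ on $\mathbb R^a$. This covers the usual main effects and interactions. We call $\mathcal H=\operatorname{range}(T_0)$ the space of contrasts.

Let $\bar X$ stack the group means, let $\hat V_i$ be the empirical covariance matrices, and put $\hat\Sigma_N=\bigoplus_i(N/n_i)\hat V_i$. Let $\hat D_N$ be the diagonal part of $\hat\Sigma_N$. The MATS and the WTS are
$$Q_N=N\bar X^\top T(T\hat D_NT)^+T\bar X,\qquad T_N=N\bar X^\top T(T\hat\Sigma_NT)^+T\bar X .$$

Both belong to a larger family. Let $H$ be an $m\times ad$ matrix with row blocks $H_1,\dots,H_p$ of heights $r_1,\dots,r_p$. Write $H^{(i)}$ and $H_b^{(i)}$ for the $d$ columns of $H$ and $H_b$ that belong to group $i$. Partition vectors $x\in\mathbb R^m$ and $m\times m$ matrices $M$ into the same blocks, and put
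$$D(M)=\bigoplus_b M_{bb},\qquad \Psi(x,M)=x^\top D(M)^+x .$$
The *block statistic* for the hypothesis $H\mu=0$ is
$$Q_N^H=\Psi\big(\sqrt N H\bar X,\;H\hat\Sigma_NH^\top\big).$$
We call $H$ *full* if, for every $b$, the supports of $H_b^{(i)}\epsilon_{i1}$, $i=1,\dots,a$, together span $\mathbb R^{r_b}$. Different blocks may be linearly dependent.

For the MATS, let the rows of $C_0$ be an orthonormal basis of $\mathcal H$. Then $Q_N=Q_N^H$ with $p=d$ and $H_s=C_0\otimes e_s^\top$.

For the WTS, let $\mathcal E_i$ be the span of the support of $\epsilon_{i1}$. Let the columns of $O$ be an orthonormal basis of $T(\bigoplus_i\mathcal E_i)$. Under the null hypothesis, $T_N=Q_N^H$ with $p=1$ and $H=O^\top T$. Both choices of $H$ are full.

## 3. The Parametric Bootstrap

Given the data, draw independent $X^*_{ik}\sim\mathcal N(0,\hat V_i)$ and recompute the statistic. Let $F_N^*$ be the conditional distribution function of the result, and let $F_N$ be the null distribution function of the original statistic. Neither depends on the means. As in [3, Theorem 3.1], the bootstrap is *consistent* if
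$$\sup_x|F_N^*(x)-F_N(x)|\to0\quad\text{in probability}.$$

### 3.1. The MATS

Define the truncated second moments
$$U_{is}(x)=E\big[\epsilon_{i1s}^2\,1\{|\epsilon_{i1s}|\le x\}\big].$$
Recall that $U$ is slowly varying if $U(cx)/U(x)\to1$ as $x\to\infty$ for every $c>0$.

**Theorem 3.1.** *Under Conditions 1 and 2, the following are equivalent.*

*(a) For every endpoint $s$ and every $h\in\mathcal H\setminus\{0\}$,*
$$\sum_{i:\,h_i\ne0}U_{is}\quad\text{is slowly varying.}\tag{SV}$$

*(b) The parametric bootstrap of the MATS is consistent for every admissible sequence of sample sizes.*

*(c) It is consistent for at least one regular sequence of sample sizes.*

With finite variances, each $U_{is}$ has a finite positive limit, so (SV) holds and we recover the result of [3]. The implication (c) ⇒ (a) shows that no extension beyond (SV) is possible, whatever the dependence between the endpoints.

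### 3.2. General block statistics and the WTS

For a unit vector $v\in\mathbb R^{r_b}$, put
$$\rho_b(v,y)=\frac{\sum_i P(|v^\top H_b^{(i)}\epsilon_{i1}|>y)}{\sum_i E\min\{(v^\top H_b^{(i)}\epsilon_{i1}/y)^2,1\}} .$$
Consider the condition
$$\lim_{y\to\infty}\ \sup_{|v|=1}\rho_b(v,y)=0,\qquad b=1,\dots,p.\tag{HK}$$
This is the criterion of Hahn and Klass [6], applied to the equal mixture of the laws of $H_b^{(i)}\epsilon_{i1}$, $i=1,\dots,a$.

**Theorem 3.2.** *Assume Condition 1 and let $H$ be full.*

*(a) If (HK) holds, the parametric bootstrap of $Q_N^H$ is consistent for every admissible sequence of sample sizes. The corresponding test then has asymptotic level $\alpha$ for every $\alpha\in(0,1)$.*

*(b) If the bootstrap is consistent for one regular sequence, then (HK) holds.*

**Corollary 3.3.** *Under Conditions 1 and 2, the parametric bootstrap of the WTS is consistent for a regular sequence if and only if (HK) holds for $H=O^\top T$. In that case the parametric bootstrap of the MATS is consistent as well.*

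## 4. Statistical Applications

### 4.1. Specific designs

For a main effect or the interaction in a $2\times2$ design, (SV) requires that the sum of the four functions $U_{is}$ be slowly varying for each $s$.

In the one-way layout, $\mathcal H=\{h:\sum_ih_i=0\}$. Sums of positive slowly varying functions are slowly varying, so (SV) reduces to
$$U_{is}+U_{js}\ \text{ is slowly varying for all } i\ne j\text{ and all }s.$$

A non-degenerate law is in the domain of attraction of the normal law exactly when its own truncated second moment is slowly varying [2, Section XVII.5]. The condition on pairs is strictly weaker than requiring this of every group.

**Proposition 4.1.** *For every $a\ge2$ there is a one-way layout with $d=1$ that satisfies Conditions 1 and 2 and (SV), although no error law is in the domain of attraction of the normal law.*

In this example the bootstrap test of equal means is asymptotically exact. Yet by [5], none of the $a$ group-wise Student statistics is asymptotically standard normal.

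### 4.2. Statistical tests

Outside its range the bootstrap test can fail completely. The MATS can also remain valid where the WTS fails completely.

**Proposition 4.2.** *Consider two groups of size $n$, equal means, and any $\alpha\in(0,1)$.*

*(a) Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There are error laws with $d=1$ that satisfy Conditions 1 and 2 and $E[\epsilon_{i1}^2/w(|\epsilon_{i1}|)]<\infty$, for which the rejection probability of the MATS bootstrap test has limit superior $1$.*

*(b) There are error laws with $d=2$ that satisfy Conditions 1 and 2, for which the rejection probability of the MATS bootstrap test tends to $\alpha$, while that of the WTS bootstrap test has limit superior $1$.*

## 5. Conclusions and Discussion

Among moment conditions, the assumption of [3] is optimal. Among all conditions on integrable non-degenerate errors, it can be relaxed to (SV) and no further. This criterion involves only the marginal laws and the supports of the contrasts.

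The comparison with the WTS gives an asymptotic reason to standardize endpoint by endpoint. Inverting the full covariance matrix exposes the test to irregular tails in linear combinations of the endpoints, even when these are negligible in each endpoint.

The necessity statements concern approximation of the whole null distribution. They do not exclude a correct size at a particular level when (SV) fails. We have not treated the wild and nonparametric bootstraps, growing dimension, or the MATS for hypotheses that compare different endpoints.

# Supplementary Material

## 6. Proofs

We may take $\mu=0$. The letters $c,C$ denote positive constants.

Let $M$ be symmetric with $D(M)\succ0$. Write $\lambda(M)$ for the vector of ordered eigenvalues of $D(M)^{-1/2}MD(M)^{-1/2}$, and put
$$Y(M)=|\lambda(M)|^2=\operatorname{tr}\{(D(M)^{-1}M)^2\}.$$
On this domain, $\Psi$ and $\lambda$ are invariant under invertible block-diagonal changes of coordinates.

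If $M\succeq0$, then $\lambda(M)$ lies in the compact set $\Delta=\{\lambda\in[0,\infty)^m:\sum_j\lambda_j=m\}$. Let $G_\lambda$ be the distribution function of $\sum_j\lambda_jg_j^2$ for independent standard normal $g_j$. It is continuous, with mean $m$ and second moment $m^2+2|\lambda|^2$. By Pólya's theorem, $\lambda\mapsto G_\lambda$ is continuous in the supremum norm.

We write $M\simeq\tilde M$ if $(1-o_P(1))M\preceq\tilde M\preceq(1+o_P(1))M$. This implies $D(M)\simeq D(\tilde M)$ and, by the min–max principle, $\lambda(M)-\lambda(\tilde M)\to0$ in probability.

Let $I$ be independent of the errors with $P(I=i)=\kappa_i$, and define the *pooled error*
$$\xi=\kappa_I^{-1}H^{(I)}\epsilon_{I1}.$$

We use the following observation about (HK). Suppose we change the positive mixture weights and multiply the mixture components by fixed nonzero constants. Then the new ratio at $y$ is at most $C\rho_b(v,cy)$, and conversely. Hence (HK) is equivalent to
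$$\sup_{|v|=1}\frac{P(|v^\top\zeta|>y)}{E\min\{(v^\top\zeta/y)^2,1\}}\to0\qquad(y\to\infty)\tag{6.1}$$
for each of $\zeta=\xi_1,\dots,\xi_p$.

### 6.1. Three lemmas

Put
$$x_{ik}=\frac N{n_i}H^{(i)}\epsilon_{ik},\qquad S_N=\sum_{i,k}x_{ik},\qquad M_N=\sum_{i,k}x_{ik}x_{ik}^\top .$$
For a Poisson process with intensity $t$ times the law of $\xi$, let $S(t)=\sum x$ and $M(t)=\sum xx^\top$, summed over its points.

**Lemma 6.1.** *Assume Condition 1 and let $H$ be full.*

*(i) For admissible sample sizes, $M_{N,bb}\succeq cNI$ for all $b$ with probability tending to one. Moreover,*
$$Q_N^H=(1+o_P(1))\Psi(S_N,M_N),\qquad \|F_N^*-G_{\lambda(M_N)}\|_\infty\to0\ \text{ in probability}.$$

*(ii) For a regular sequence, take $n=\lfloor t/\sum_ic_i\rfloor$ and let $t\to\infty$. There is a coupling with $M(t)\simeq M_N$ and $\Psi(S(t)-S_N,M_N)\to0$ in probability.*

*Proof.* Fix a group $i$ and put $A_l=\sum_{k\le l}\epsilon_{ik}\epsilon_{ik}^\top$ and $s_l=\sum_{k\le l}\epsilon_{ik}$. By the strong law for truncated variables, almost surely $A_l\succeq clI$ on $\mathcal E_i$ for all large $l$. This gives the lower bound on $M_{N,bb}$. Since $s_l/l\to0$, it also gives
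$$\delta_l:=s_l^\top A_l^+s_l/l\to0\quad\text{almost surely}.$$

(i) We have $s_ls_l^\top/l\preceq\delta_lA_l$, so $\hat V_i\simeq A_{n_i}/n_i$. Thus $NH\hat\Sigma_NH^\top\simeq M_N$.

The bootstrap covariance matrix can be written as $\hat V_i^{1/2}W_i\hat V_i^{1/2}$. Here $W_i$ is the empirical covariance matrix of a standard normal sample, independent of the data, so $W_i\to I$. Given the data, $\sqrt NH\bar X^*\sim\mathcal N(0,H\hat\Sigma_NH^\top)$. The claims follow.

(ii) We have $n_i=\kappa_it+O(\sqrt t)$. Let the $n_i'$ be independent Poisson variables with means $\kappa_it$, independent of the errors. The points $\kappa_i^{-1}H^{(i)}\epsilon_{ik}$ with $k\le n_i'$ form the required Poisson process.

Put $l=\max(n_i,n_i')$, $j=|n_i-n_i'|=O_P(\sqrt t)$ and $z_k=(A_l^+)^{1/2}\epsilon_{ik}$. Then $\sum_{k\le l}|z_k|^2\le d$ and $|\sum_{k\le l}z_k|^2=l\delta_l$. Given $n_i'$ and the unordered first $l$ errors, the last $j$ of them are a simple random sample. For sums over these last $j$ indices, the conditional expectations satisfy
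$$E\sum|z_k|^2\le \frac{jd}{l},\qquad E\Big|\sum z_k\Big|^2\le\frac{jd}l+\frac{j^2\delta_l}{l}.$$
Both bounds tend to zero in probability. So $A_{n_i'}\simeq A_{n_i}$ and $(A_{n_i}^+)^{1/2}(s_{n_i'}-s_{n_i})\to0$.

Replacing the weight $N/n_i$ by $\kappa_i^{-1}$ causes an error of size $O(t^{-1/2})(n_i\delta_{n_i})^{1/2}\to0$ in the same norm. Finally, $M_{N,bb}\succeq H_b^{(i)}A_{n_i}H_b^{(i)\top}$. Hence $\Psi(H^{(i)}y,M_N)\le p\,y^\top A_{n_i}^+y$ for $y$ in the range of $A_{n_i}$, which proves (ii). ∎

The next lemma supplies a deterministic normalization, a regularized version of Maronna's scatter functional [9].

**Lemma 6.2.** *Let $\zeta\in\mathbb R^r$ be integrable and not concentrated on a proper subspace. For $t\ge1$, the equation*
$$B=\Phi_t(B):=I+tE\frac{\zeta\zeta^\top}{1+\zeta^\top B^{-1}\zeta}$$
*has a unique positive definite solution $B(t)$. It is nondecreasing in $t$, and $ctI\preceq B(t)\preceq Ct^2I$. Let $\nu_t$ be $t$ times the law of $B(t)^{-1/2}\zeta$. Then:*

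*(i) $\int xx^\top(1+|x|^2)^{-1}d\nu_t=I-B(t)^{-1}$. In particular, $\nu_t\{|x|>1\}\le2r$.*

*(ii) Suppose that, along some sequence $t\to\infty$,*
$$\nu_t\{|x|>\delta\}\to0\quad\text{for every }\delta>0.\tag{6.2}$$
*Then $B(t)\preceq3B(t/2)$ eventually along this sequence.*

*(iii) Condition (6.1) is equivalent to (6.2) as $t\to\infty$, and also to (6.2) along $t=2^u$, $u\in\mathbb N$.*

*Proof.* The map $\Phi_t$ is monotone, and $I\preceq\Phi_t(I)$. For $\beta=2+t^2(E|\zeta|)^2$ we have
$$\Phi_t(\beta I)\preceq(1+t\sqrt\beta\,E|\zeta|/2)I\preceq\beta I .$$
So the iterates of $I$ increase to a solution, which satisfies the stated bounds.

Suppose that $A\preceq\Phi_t(A)$ and $\Phi_t(\tilde A)\preceq\tilde A$ for positive definite $A,\tilde A$. Let $\gamma$ be minimal with $A\preceq\gamma\tilde A$. If $\gamma>1$, then
$$A\preceq\Phi_t(\gamma\tilde A)\preceq\gamma\tilde A-(\gamma-1)I,$$
contradicting minimality. Thus $A\preceq\tilde A$. This comparison principle gives uniqueness and monotonicity in $t$.

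Statement (i) is the defining equation. For (ii), write $B=B(t)$. By (i) and (6.2),
$$B^{-1/2}\Phi_{t/2}(B/3)B^{-1/2}=B^{-1}+\frac12\int\frac{xx^\top}{1+3|x|^2}\,d\nu_t\to\frac12I .$$
So eventually $B/3\preceq\Phi_{t/2}(B/3)$, and the comparison principle applies.

For (iii), monotonicity gives $\nu_t\{|x|>\delta\}\le2\nu_{2^u}\{|x|>\delta\}$ when $2^u\le t<2^{u+1}$. The two forms of (6.2) are therefore equivalent.

Assume (6.1) and let $\delta\le1$. For a unit vector $e$, apply (6.1) in the direction of $B(t)^{-1/2}e$, whose length tends to zero. Together with (i), this gives
$$\nu_t\{|e^\top x|>\delta\}\le o(1)\,\delta^{-2}\int\min(|x|^2,1)\,d\nu_t\to0 .$$
Taking the coordinate vectors for $e$ yields (6.2).

Conversely, assume (6.2). Given a unit vector $v$ and a large $y$, take the largest $t=2^u$ with $v^\top B(t)v\le y^2$. Then $t\to\infty$ uniformly in $v$ as $y\to\infty$, and $v^\top B(t)v\ge y^2/3$ by (ii). With $q=\zeta^\top B(t)^{-1}\zeta$ we have $(v^\top\zeta)^2\le qy^2$. Therefore
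$$tP(|v^\top\zeta|>y)\le\nu_t\{|x|>1\}\to0,$$
while
$$tE\min\{(v^\top\zeta/y)^2,1\}\ge tE\frac{(v^\top\zeta/y)^2}{1+q}=\frac{v^\top B(t)v-1}{y^2}\ge\frac14 .$$
This is (6.1). ∎

The third lemma is the rigidity statement that links the blocks. We write $W_{\cdot b}$ for the $b$-th block column of $W$.

**Lemma 6.3.** *Let $K\subset\mathbb R^m\setminus\{0\}$, and let $W^0$ be symmetric with $D(W^0)\succ0$. Suppose that $Y$ is constant on*
$$\mathcal O=\big\{W\in W^0+\operatorname{span}\{xx^\top:x\in K\}:\ D(W)\succ0\big\}.$$
*Define the subspaces*
$$L_b=\{x:\ x=W_{\cdot b}W_{bb}^{-1}x_b\ \text{ for all }W\in\mathcal O\}.$$
*Then $K\subset L_1\cup\dots\cup L_p$. Moreover, if $x\in K\cap L_b$ and $\tilde x\in K$ satisfy $\tilde x_b=x_b$, then $\tilde x=x$.*

*Proof.* Fix $x\in K$ and $W\in\mathcal O$. Choose $b$ to maximize $q_b=x_b^\top W_{bb}^{-1}x_b$, so that $q_b>0$.

For $0\le\tau<1/q_b$, the matrix $W_\tau=W-\tau xx^\top$ lies in $\mathcal O$. Since $Y$ is constant there, the eigenvalues $\lambda(W_\tau)$ are bounded. Hence $CD(W_\tau)-W_\tau\succeq0$ for a fixed $C$. By continuity this also holds at $\tau=1/q_b$.

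Let $z$ have $b$-th block $W_{bb}^{-1}x_b$ and all other blocks zero. At $\tau=1/q_b$ we have $D(W_\tau)z=0$ and $z^\top W_\tau z=0$. So $z$ is in the kernel of the positive semidefinite matrix $CD(W_\tau)-W_\tau$, and therefore $W_\tau z=0$. This says that
$$x=W_{\cdot b}W_{bb}^{-1}x_b .$$

Thus, for fixed $x$, the set $\mathcal O$ is covered by the zero sets of $p$ rational maps of $W$. It is a nonempty open subset of an affine space, so one of these maps vanishes identically on it. This proves $x\in L_b$ for some $b$.

Now let $x\in K\cap L_b$, so that $x_b\neq0$, and let $\tilde x\in K$ with $\tilde x_b=x_b$. For small $\tau>0$, the matrix $W=W^0+\tau(\tilde x\tilde x^\top-xx^\top)$ lies in $\mathcal O$, and $W_{bb}=W^0_{bb}$. The defining identity of $L_b$, for $W$ and for $W^0$, gives
$$x=x+\tau\,(\tilde x-x)\,x_b^\top(W^0_{bb})^{-1}x_b .$$
Hence $\tilde x=x$. ∎

Constancy of $Y$ does not by itself force $K$ to be empty. For three scalar blocks, take $x=(1,1,0)^\top$ and $\tilde x=(0,1,1)^\top$. Then $Y(\tau xx^\top+\tilde\tau\tilde x\tilde x^\top)=5$ for all $\tau,\tilde\tau>0$. Here one endpoint is the sum of the other two, as in the cardiology example of [3].

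From now on, $B_b(t)$ is the matrix of Lemma 6.2 for $\xi_b$. We put $B(t)=\bigoplus_bB_b(t)$ and let $\nu_t$ be $t$ times the law of $B(t)^{-1/2}\xi$ on $\mathbb R^m$. By Lemma 6.2(iii), condition (HK) is equivalent to (6.2) for this $\nu_t$.

### 6.2. Proof of Theorem 3.2(a)

By Lemma 6.2(ii), $B(2^jt)\preceq3^jB(t)$ for all large $t$ and all $j\ge0$. Hence
$$\nu_t\{|x|>3^{j/2}\}\le2^{-j}\nu_{2^jt}\{|x|>1\}.$$
Since $\sqrt3<2$, summing over $j$ and using (6.2) gives
$$\int_{|x|>\delta}|x|\,d\nu_t\to0\quad\text{for every }\delta>0 .$$

The vectors $y_{ik}=B(N)^{-1/2}x_{ik}$ are independent and centered. Since $n_i/(N\kappa_i)\to1$, we obtain
$$\sum_{i,k}E[|y_{ik}|;\,|y_{ik}|>\delta]\to0\quad\text{for every }\delta>0 .$$
By Lemma 6.2(i), the matrices $\Gamma_N=\sum_{i,k}E[y_{ik}y_{ik}^\top;\,|y_{ik}|\le1]$ satisfy $D(\Gamma_N)\to I$.

Every subsequence has a further subsequence with $\Gamma_N\to\Gamma$. Along it, apply the Lindeberg–Feller theorem and Chebyshev's inequality to the truncated vectors. They give
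$$\sum y_{ik}\Rightarrow\mathcal N(0,\Gamma),\qquad \sum y_{ik}y_{ik}^\top\to\Gamma\ \text{ in probability}.$$
By Lemma 6.1(i), both $F_N$ and $F_N^*$ converge uniformly to $G_{\lambda(\Gamma)}$, the latter in probability. This function is continuous and strictly increasing on $(0,\infty)$. Both assertions follow. ∎

### 6.3. Proof of Theorem 3.2(b)

Assume consistency along a regular sequence, and put $Q(t)=\Psi(S(t),M(t))$.

**Step 1: limit laws and moments.** By Lemma 6.1(i), $\|F_N-G_{\lambda(M_N)}\|_\infty\to0$ in probability, and $F_N$ is deterministic. The set $\Delta$ is compact, and $G_\lambda$ determines $|\lambda|^2$. Together with Lemma 6.1(ii), this shows that every sequence $t\to\infty$ has a subsequence along which
$$Q(t)\Rightarrow G_\lambda,\qquad Y(M(t))\to|\lambda|^2\ \text{ in probability},\tag{6.3}$$
for some deterministic $\lambda\in\Delta$.

Also, $Q(t)$ is at most $p$ times the number of Poisson points. Hence
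$$\gamma(y):=\sup_{t>0}P(Q(t)^{1/2}>y)\to0\qquad(y\to\infty).$$

Give the points independent fair signs $\omega_x$, and put $z_x=(D(M(t))^+)^{1/2}x$. The two sign classes are independent Poisson processes with parameter $t/2$. Let $Q_+$ and $Q_-$ be their statistics. We have
$$\sum z_x=2\sum_{\omega_x=\pm1}z_x\mp\sum\omega_xz_x .$$
Enlarging the normalizing matrix can only decrease the statistic of a sign class, so
$$Q(t)^{1/2}\le2\min(Q_+,Q_-)^{1/2}+\Big|\sum\omega_xz_x\Big| .$$
In each coordinate, the squares of the $z_x$ sum to at most one. Hoeffding's inequality therefore gives
$$\gamma(3y)\le\gamma(y)^2+2me^{-y^2/(2m)}.$$
For $y_0$ large, induction yields $\gamma(3^jy_0)\le2^{-2^j-1}$. All moments of $Q(t)$ are thus uniformly bounded, and (6.3) implies
$$EQ(t)\to m.\tag{6.4}$$

**Step 2: the mean detects asymmetry within blocks.** Put $\phi_j(x)=x^{\otimes(2j+1)}/(1+|x|^2)^{j+1}$ for $j\ge0$. Inverting a $2\times2$ matrix and expanding a geometric series gives
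$$x^\top(I+xx^\top+yy^\top)^{-1}y=\frac{x^\top y}{(1+|x|^2)(1+|y|^2)-(x^\top y)^2}=\sum_{j\ge0}\langle\phi_j(x),\phi_j(y)\rangle .$$
The terms have a common sign, and their sum is at most one in absolute value.

Put $A_b=I+M(t)_{bb}$, and for a fixed matrix $A\succ0$ define $\beta_{b,j}(A)=tE\phi_j(A^{-1/2}\xi_b)$. The bivariate Mecke formula [8, Chapter 4] gives
$$E[S(t)_b^\top A_b^{-1}S(t)_b]=E\operatorname{tr}(A_b^{-1}M(t)_{bb})+E\sum_{j\ge0}\|\beta_{b,j}(A_b)\|^2 .$$
The expected trace tends to $r_b$ by Lemma 6.1. The left-hand sides sum over $b$ to at most $EQ(t)$. By (6.4),
$$E\sum_{j\ge0}\|\beta_{b,j}(A_b)\|^2\to0\quad\text{for every }b.\tag{6.5}$$

**Step 3: choice of scales.** Suppose from now on that (HK) fails. Then there are $\delta>0$ and infinitely many integers $u_0$ with $\nu_{2^{u_0}}\{|x|>\delta\}\ge\delta$.

We select scales by a rising-sun argument. Put $\ell(u)=\log\det B(2^u)$. Since $B(t)\preceq Ct^2I$ and $\log2<1$, we have $\ell(u)-2mu\to-\infty$. For each $u_0$ as above, choose an integer $u\ge u_0$ that maximizes $\ell(u)-2mu$ over $u\ge u_0$. The values $2^u$ form a sequence $t_k\to\infty$ with two properties.

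First, $\ell(u+j)-\ell(u)\le2mj$ for all $j\ge0$. As $B$ is nondecreasing, this implies $B(2^jt_k)\preceq e^{2mj}B(t_k)$. Lemma 6.2(i), applied at $2^jt_k$ in each block, gives
$$\nu_{t_k}\{|x|>\sqrt p\,e^{mj}\}\le2m\,2^{-j},\qquad j\ge0.\tag{6.6}$$

Second, no subsequence of $(t_k)$ satisfies (6.2). Along such a subsequence we would eventually have $u>u_0$, and hence $\ell(u)-\ell(u-1)\ge2m$. But Lemma 6.2(ii) would bound this difference by $m\log3<2m$.

The measures $|x|^2(1+|x|^2)^{-1}\nu_{t_k}(dx)$ have mass at most $m$ and are tight by (6.6). Pass to a subsequence along which they converge weakly and $\int xx^\top(1+|x|^2)^{-1}d\nu_{t_k}$ converges. We obtain a matrix $\Sigma\succeq0$ and a measure $\nu$ on $\mathbb R^m\setminus\{0\}$ such that
$$\int f\,d\nu_{t_k}\to\operatorname{tr}(A\Sigma)+\int f\,d\nu\tag{6.7}$$
whenever $f$ is bounded and continuous with $f(x)=x^\top Ax+o(|x|^2)$ at zero. The measure $\nu$ satisfies (6.6), and $\nu\ne0$ by the second property. Lemma 6.2(i) gives
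$$\Sigma_{bb}+\int\frac{x_bx_b^\top}{1+|x_b|^2}\,d\nu=I.\tag{6.8}$$

For $v\in\mathbb N$, let $\mathcal N_v$ be a Poisson process with intensity $v\nu$. Applying (6.7) to characteristic functions gives
$$B(t_k)^{-1/2}M(vt_k)B(t_k)^{-1/2}\Rightarrow W_v:=v\Sigma+\sum_{x\in\mathcal N_v}xx^\top .$$

Let $\Omega_v=\{D(W_v)\succ0\}$. By (6.8), there are finitely many points of the support of $\nu$ whose outer products, added to $\Sigma$, make every diagonal block positive definite. With positive probability, $\mathcal N_1$ has a point near each of them. So $P(\Omega_1)>0$. Since $W_v$ is a sum of $v$ independent copies of $W_1$,
$$P(\Omega_v^c)\le e^{-cv}.\tag{6.9}$$
Fix $W^0$ in the support of the law of $W_1$ with $D(W^0)\succ0$.

**Step 4: each block marginal of $\nu$ is symmetric.** Fix $b$ and put $A=W^0_{bb}$. The matrix $B_b(t_k)^{-1/2}A_bB_b(t_k)^{-1/2}$ converges in law to $(W_1)_{bb}$. It therefore lies in any given neighborhood of $A$ with probability bounded away from zero for large $k$.

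The norms in (6.5) do not depend on the choice of matrix square root. Hence there are deterministic matrices $A^{(k)}\to A$ with
$$\int\phi_j\big((A^{(k)})^{-1/2}x_b\big)\,d\nu_{t_k}\to0\quad\text{for all }j\ge0.\tag{6.10}$$

For $j\ge1$, replacing $A^{(k)}$ by $A$ changes the integrand by $o(1)\min(|x|^2,1)$, and $\phi_j(x)=O(|x|^3)$ at zero. So (6.7) gives $\int\phi_j(A^{-1/2}x_b)\,d\nu=0$.

Put $y=A^{-1/2}x_b$ and $z=y/\sqrt{1+|y|^2}$. Then $\phi_j(y)=z^{\otimes(2j+1)}(1+|y|^2)^{-1/2}$. Consider the image under $x\mapsto z$ of the finite measure $|z|^2(1+|y|^2)^{-1/2}\nu(dx)$. Its odd moments are contractions of the vanishing tensors above. It lives on the unit ball, so it is symmetric by polynomial approximation. The map $x_b\mapsto z$ is odd and injective, and the weight is even and positive for $x_b\ne0$. Thus the image of $\nu$ under $x\mapsto x_b$ is symmetric on $\mathbb R^{r_b}\setminus\{0\}$.

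**Step 5: $\nu$ is symmetric.** By (6.3) and continuity, $Y$ is constant on the part of the support of $W_1$ where $D\succ0$.

This support is closed under adding $xx^\top$ for $x\in\operatorname{supp}\nu$. Indeed, the Mecke formula shows that for $\nu$-almost every $x$, the matrix $W_1+xx^\top$ lies in the support almost surely. The general case follows by taking limits.

So $Y$ is constant on $W^0$ plus all nonnegative integer combinations of such matrices $xx^\top$. Since $Y$ is a rational function, it is constant on the set $\mathcal O$ of Lemma 6.3, with $K=(\operatorname{supp}\nu\cup-\operatorname{supp}\nu)\setminus\{0\}$.

Let $\mathcal B\subset K\cap L_b$ be a Borel set, and let $\mathcal B_b$ be its image under $x\mapsto x_b$. This linear map is injective on $L_b$, so $\mathcal B_b$ is a Borel set not containing zero. By Lemma 6.3,
$$\pm\mathcal B=K\cap\{x:x_b\in\pm\mathcal B_b\}.$$
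Step 4 now gives $\nu(\mathcal B)=\nu(-\mathcal B)$. The subspaces $L_b$ cover $K$, so $\nu$ is symmetric.

**Step 6: the joint limit.** The case $j=0$ of (6.10) gives $\int x_b(1+x_b^\top A^{-1}x_b)^{-1}d\nu_{t_k}\to0$. Here again, replacing $A^{(k)}$ by $A$ changes the integrand by $o(1)\min(|x|^2,1)$.

The difference between this integrand and $x_b/(1+|x|^2)$ is bounded, continuous, odd and $O(|x|^3)$ at zero. By (6.7) and Step 5,
$$\int\frac{x}{1+|x|^2}\,d\nu_{t_k}\to0 .$$

Apply (6.7) to $f(x)=e^{i\theta^\top x+ix^\top\Theta x}-1-i\theta^\top x/(1+|x|^2)$. This shows that the pair $(S(vt_k),M(vt_k))$, normalized by $B(t_k)$, converges in law to $(Z_v,W_v)$, where
$$Z_v=\sqrt v\,Z_0+\sum_{x\in\mathcal N_v}\omega_xx .$$
Here $Z_0\sim\mathcal N(0,\Sigma)$, the fair signs $\omega_x$ and the process $\mathcal N_v$ are independent.

Given $\mathcal N_v$, the vector $Z_v$ is centered with covariance matrix $W_v$. A fair sign has fourth cumulant $-2$. So on $\Omega_v$,
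$$E[\Psi(Z_v,W_v)^2\mid\mathcal N_v]=m^2+2Y(W_v)-2J_v,\qquad J_v=\sum_{x\in\mathcal N_v}\big(x^\top D(W_v)^{-1}x\big)^2.\tag{6.11}$$

**Step 7: contradiction.** Fix $v$. Pass to a subsequence along which (6.3) holds at $t=vt_k$, and along which $Q(vt_k)$ converges jointly with the normalized pair to a variable $Q_v\sim G_\lambda$. On $\Omega_v$ we then have $Q_v=\Psi(Z_v,W_v)$ and $Y(W_v)=|\lambda|^2$.

Since $EQ_v^2=m^2+2|\lambda|^2$, equations (6.11) and (6.9) give
$$2E[J_v;\Omega_v]=E[Q_v^2-m^2-2|\lambda|^2;\,\Omega_v^c]\le (EQ_v^4)^{1/2}P(\Omega_v^c)^{1/2}\le Ce^{-cv/2}.\tag{6.12}$$
The constants do not depend on $v$, because $\lambda\in\Delta$.

We now bound the left side from below. Take $j=\lceil2\log_2v\rceil$ in (6.6). With probability $1-O(1/v)$, all points of $\mathcal N_v$ have norm at most $R_v=\sqrt p\,e^{mj}$, which is bounded by a power of $v$. The expected sum of $|x|^2$ over points with $|x|\le R_v$ is at most $vm(1+R_v^2)$. By Markov's inequality, there is a fixed $L$ with $P(\operatorname{tr}W_v\le v^L)\to1$ as $v\to\infty$.

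Since $\nu\ne0$, there is $\delta_0>0$ such that $\mathcal N_v$ has a point of norm at least $\delta_0$ with probability tending to one. Also $P(\Omega_v)\to1$, and $x^\top D(W_v)^{-1}x\ge|x|^2/\operatorname{tr}W_v$ on $\Omega_v$. Hence
$$2E[J_v;\Omega_v]\ge\delta_0^4v^{-2L}\quad\text{for all large }v .$$
This contradicts (6.12). Therefore (HK) holds. ∎

### 6.4. Proofs of Theorem 3.1 and Corollary 3.3

By Theorem 3.2, it suffices to show that (HK) for the MATS blocks is equivalent to (SV). Fix an endpoint $s$ and write $\eta_i=\epsilon_{i1s}$. Condition (HK) for this block says that
$$\rho(h,y)=\frac{\sum_iP(|h_i\eta_i|>y)}{\sum_iE\min\{(h_i\eta_i/y)^2,1\}}\to0$$
uniformly over unit vectors $h\in\mathcal H$.

A nonzero truncated second moment $U$ of a variable $\eta$ is slowly varying if and only if $y^2P(|\eta|>y)/U(y)\to0$ [2, Sections VIII.9 and XVII.5]. Combine this with the observation preceding (6.1). For fixed $h$, we find that $\rho(h,y)\to0$ if and only if $\sum_{i:h_i\ne0}U_{is}$ is slowly varying. It remains to show that pointwise convergence is uniform.

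Call a nonzero vector of $\mathcal H$ *elementary* if its support is minimal. There are finitely many elementary unit vectors. By [11], every nonzero $h\in\mathcal H$ is a sum of at most $a$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $h$.

Let $|h|=1$ and $h_i\ne0$. Then some elementary vector $e$ satisfies $|e_j|\le|h_j|$ for all $j$ and $|e_i|\ge|h_i|/a$. Consequently,
$$P(|h_i\eta_i|>y)\le P(|e_i\eta_i|>y/a)\le a^2\rho(e,y/a)\sum_jE\min\{(h_j\eta_j/y)^2,1\}.$$
We have $|e|\le1$ and $\rho(e,y/a)=\rho(e/|e|,\,y/(a|e|))$. Summing over $i$ gives
$$\rho(h,y)\le a^3\max_{e}\ \sup_{y'\ge y/a}\rho(e,y'),$$
where the maximum is over the elementary unit vectors. This proves uniformity, and hence Theorem 3.1.

The first assertion of Corollary 3.3 is Theorem 3.2 with $p=1$. For the second, let $h\in\mathcal H\setminus\{0\}$ and $v=O^\top(h\otimes e_s)$. Then $v^\top H^{(i)}\epsilon_{i1}=h_i\epsilon_{i1s}$, and $v\ne0$ by Condition 2. So (HK) for the WTS implies $\rho(h,y)\to0$, which is (SV). ∎

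### 6.5. Proofs of the results in Section 4

**Proof of Proposition 4.1.** We construct numbers $u_{i,l}$ step by step, starting from $u_{i,0}=1$. The steps $l=1,2,\dots$ are grouped into stages $k=1,2,\dots$.

In stage $k$, let $i\equiv k\pmod a$. Repeatedly add one to every $u_j$ with $j\ne i$, until $u_j\ge ku_i$ for all these $j$. Then take one step that doubles $u_i$ and leaves the others unchanged. We have $u_{i,l}\le2^l$ and $u_{i,l}\to\infty$.

Let $\epsilon_{i1}$ be symmetric with
$$P(|\epsilon_{i1}|=4^l)=(u_{i,l}-u_{i,l-1})16^{-l},\qquad l\ge1,$$
and with the remaining mass at zero. It is integrable, and $U_i(x)=u_{i,l}-1$ for $4^l\le x<4^{l+1}$.

Each $u_i$ doubles infinitely often, so no $U_i$ is slowly varying. For $i\ne j$, a step in stage $k$ increases $u_i+u_j$ either by at most $2$ or by a fraction at most $1/k$. So $U_i+U_j$ is slowly varying. ∎

**Proof of Proposition 4.2.** By Lemma 6.1(i), all bootstrap critical values are bounded in probability. To obtain rejection probability tending to one, it suffices to make the statistic diverge along a subsequence.

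(a) Define recursively $\sigma_k^2=1+\sum_{j<k}v_j$ and $v_k=k^3\sigma_k^2$. Choose $2\le x_1<x_2<\cdots$ increasing so fast that $\pi_k=v_k/x_k^2$ satisfies
$$\pi_{k+1}\le\pi_k/2,\qquad \pi_kx_k\le2^{-k},\qquad v_k/w(x_k/2)\le2^{-k}.$$
Let $\eta_0$ equal $x_k$ with probability $\pi_k$, and zero otherwise. Put $\eta=\eta_0-E\eta_0$. Since $E\eta_0\le1$,
$$E[\eta^2/w(|\eta|)]\le1+\sum_kv_k/w(x_k/2)<\infty .$$
Give group 1 the law of $\eta$ and group 2 the standard normal law.

Take $n=\lceil1/(k\pi_k)\rceil$ and let $k\to\infty$. With probability at least $1-2n\pi_k\to1$, no observation has $\eta_0\ge x_k$. On this event, group 1 coincides with an i.i.d. sample from $\eta_01\{\eta_0<x_k\}-E\eta_0$. This variable has mean at most $-\pi_kx_k$ and variance at most $\sigma_k^2$. Since $\sqrt n\,\pi_kx_k\ge\sqrt{v_k/k}=k\sigma_k$, we obtain
$$\sqrt n(\bar X_1-\bar X_2)\le-k\sigma_k+O_P(\sigma_k),\qquad \hat V_1+\hat V_2=O_P(\sigma_k^2).$$
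Hence $Q_N=n(\bar X_1-\bar X_2)^2/(\hat V_1+\hat V_2)\to\infty$ in probability.

(b) Take $\eta$ from (a) with $w(x)=\sqrt{\log(e+x)}$. By Markov's inequality, $x^2P(|\eta|>x)=O(\sqrt{\log x})$. Let $\zeta$ be symmetric with $P(|\zeta|>x)=x^{-2}$ for $x\ge1$, and let $Z$ be standard normal, with $\eta,\zeta,Z$ independent. Give group 1 the law of $(\zeta,\zeta+\eta)$ and group 2 the law of $(\zeta,\zeta+Z)$.

For either endpoint, $x^2$ times the sum of the two tail probabilities is $O(\sqrt{\log x})$. The sum of the two truncated second moments is at least $c\log x$ for large $x$. So (SV) holds, and the MATS test has asymptotic level $\alpha$ by Theorem 3.2(a).

By the Cauchy–Schwarz inequality, $T_N$ is at least the squared Welch statistic for the difference of the two endpoints. That is the statistic of part (a), which diverges along a subsequence. ∎
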